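\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ssec}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\q}[2]{\noindent{\it Question #1: #2}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}

\title{Exact encoding of place field codes\\ in asymmetric threshold-linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recurrent network that stores a place field code should allow a group of neurons to be stably co-active precisely when their place fields overlap. Curto, Degeratu and Itskov showed that symmetric threshold-linear networks achieve this on a line. In the plane, their networks also store spurious states. Here we determine in which dimensions these states can be eliminated, for codes whose fields are translates of one convex body. Our main result is that every such planar code is \emph{exactly} the set of permitted sets of an inhibitory network with one neuron per field. The network is learned by an explicit rule and tolerates any prescribed multiplicative error in its weights. It is asymmetric, and we prove that this cannot be avoided: for $n$ randomly placed disks of a fixed radius, every symmetric network that stores the code has order $n^3$ spurious triples. In three dimensions exact encoding can fail for all networks, even when the fields are arbitrarily close to round. The positive result comes from an inequality that detects whether three translates have a common point from a sum of three pairwise terms. The obstruction for symmetric networks is an explicit simplicial complex, which we analyze using Schur complements, Ramsey's theorem and Hilbert's inequality.
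\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

Hippocampal place cells fire in roughly convex regions of an animal's environment, so the groups of cells that fire together record which regions overlap. Can recurrent connections store exactly these groups? In a threshold-linear network the stored patterns are the \emph{permitted sets}, the sets of neurons that can be active at a stable fixed point \cite{HSS,XHS}. Curto, Degeratu and Itskov \cite{CDI13} studied the \emph{Network Encoding problem} in this setting: make all words of a given code permitted, with as few other, \emph{spurious}, permitted sets as possible.

Place field codes were the main application in \cite{CDI13}. One-dimensional codes were encoded exactly by symmetric networks. Two-dimensional codes were encoded with an error that was small in simulations. The error comes from triples of fields that meet in pairs but have no common point. Such a triple is a clique in the graph of co-firing pairs, and the networks store the cliques. The later place field decoder of Curto and Morrison \cite{CM} also stores cliques. Synaptic strengths can be tuned to exclude some unwanted triples, but each synapse takes part in many of them. It was left open in \cite{CDI13} which simplicial complexes can be encoded exactly, what obstructs symmetric encoding, and what happens without symmetry.

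We study these questions for codes whose fields have a common shape, size and orientation, such as the equal disks used in \cite{CIMRW}. Theorem~\ref{thm:main} shows that all planar codes of this kind can be encoded exactly. The network distinguishes the two directions around a triple of neurons, and when the three fields surround a hole, the inhibition in one direction is strong enough to destabilize the triple. Theorem~\ref{thm:sym} shows that no choice of symmetric weights can do the same, even for disks. Theorem~\ref{thm:3d} shows that in three dimensions asymmetry is not enough. Table~\ref{tab} summarizes the outcome.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
dimension & symmetric networks & all networks\\ \hline\hline
$d=1$ & yes \cite{CDI13} & yes\\
$d=2$ & no (Theorem~\ref{thm:sym}) & yes (Theorem~\ref{thm:main})\\
$d\ge3$ & no & no (Theorem~\ref{thm:3d})
\end{tabular}
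\caption{\small Can every code formed by translates of a convex body in $\RR^d$ be encoded exactly?}
\label{tab}
\end{table}

Section~\ref{sec:background} sets up the model and Section~\ref{sec:results} states the results. The proofs are in Section~\ref{sec:proofs}, followed by a Discussion and an Appendix listing the classical facts we use.

\section{Background}\label{sec:background}

\subsection{Place field codes}

A \emph{code} on $n\geq 2$ neurons is a collection of subsets of $[n]=\{1,\dots,n\}$. By a \emph{convex body} we mean a compact convex set with the origin in its interior.

\begin{definition}
Let $K\subset\RR^d$ be a convex body and $z_1,\dots,z_n\in\RR^d$. The \emph{homogeneous place field code} with fields $U_i=z_i+K$ is
$$\C=\Big\{\sigma\subseteq[n]\;\Big|\;\bigcap_{i\in\sigma}U_i\neq\emptyset\Big\}.$$
For $\eta>0$, we write $\C_\eta$ for the code of the enlarged fields $z_i+(1+\eta)K$.
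\end{definition}

The number $\eta$ plays the role of the jitter ratio in \cite{CDI13}. We always have $\C\subseteq\C_\eta$, and by compactness
\begin{equation}\label{eq:small}
\C_\eta=\C\quad\text{for all sufficiently small }\eta>0.
\end{equation}
Bounded open fields give no new codes. Indeed, one can choose a point in each nonempty intersection and pass to slightly smaller closed fields that still contain the chosen points.

\subsection{Threshold-linear networks and permitted sets}

A \emph{threshold-linear network} has dynamics
\begin{equation}\label{eq:dyn}
\dot x=-Dx+[Wx+b]_+ .
\end{equation}
Here $x\in\RR^n_{\ge0}$ is the vector of firing rates, $D$ is a positive diagonal matrix, $W$ is the connectivity matrix, and $b\in\RR^n$ is a constant input. We take $D=I$ in constructions. The impossibility results allow any $D$.

A set $\sigma\subseteq[n]$ is \emph{permitted} if, for some $b$, it is the support of an asymptotically stable fixed point. Let $\Per(W)$ be the collection of permitted sets. The network \emph{encodes} $\C$ if $\C\subseteq\Per(W)$, and does so \emph{exactly} if $\C=\Per(W)$. A matrix is \emph{stable} if its eigenvalues have negative real parts, and $A_\sigma$ denotes the principal submatrix of $A$ on $\sigma$.

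\begin{theorem}[{\cite[Theorem 1.2]{CDI12}; see \cite{HSS} for symmetric $W$}]\label{thm:perm}
A nonempty set $\sigma$ is permitted if and only if $(-D+W)_\sigma$ is stable.
\end{theorem}

For symmetric $W$, this says that $\sigma$ is permitted if and only if $(D-W)_\sigma$ is positive definite.

\section{Results}\label{sec:results}

\subsection{The Area Rule}

\q{1}{Can a quantity attached to each pair of planar fields reveal whether three fields have a common point?}

For $u,v\in\RR^2$, let $u\wedge v=u_1v_2-u_2v_1$ be the signed area of the parallelogram they span. For two fields that meet, define
\begin{equation}\label{eq:w}
w_{ij}=\min_{p\in U_i\cap U_j}\,(z_i-z_j)\wedge p .
\end{equation}
If $U_1,U_2,U_3$ share a point $p$, then using this point in all three minima gives $w_{12}+w_{23}+w_{31}\le0$, and likewise in the opposite direction. The converse is also true, with a uniform margin.

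\begin{proposition}\label{prop:area}
Let $K\subset\RR^2$ be a convex body and $\eta>0$. Suppose that $U_1,U_2,U_3$ meet in pairs and that $\{1,2,3\}\notin\C_\eta$. Then
$$\max\{\,w_{12}+w_{23}+w_{31},\;\; w_{21}+w_{32}+w_{13}\,\}\;\ge\;2\eta\,\area(K).$$
\end{proposition}

Three planar convex sets that meet only in pairs have a natural cyclic orientation, studied by \'Agoston, Dam\'asdi, Keszegh and P\'alv\"olgyi \cite{ADKP}. Proposition~\ref{prop:area} shows that for translates, all such triples are detected by one system of weights on ordered pairs. Exponentiating these weights leads to a learning rule.

\ssec{Area Rule} The rule builds a network from a set $X\subseteq\RR^2$ of visited positions.
\begin{quote}
{\bf Step 1}: Fix parameters $g\ge n$ and $\beta>0$.

\smallskip
{\bf Step 2}: Set $W_{ii}=0$, and $W_{ij}=-R$ for $i\ne j$. Here $R\ge g$ is any number that is at least $e^{\beta (z_i-z_j)\wedge p}$ for all $i,j$ and all $p\in U_i\cap U_j$.

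\smallskip
{\bf Step 3}: At each position $p\in X$, weaken the inhibition between the neurons that fire there:
$$W_{ij}:=\max\Big\{W_{ij},\;-\frac1g\,e^{\beta(z_i-z_j)\wedge p}\Big\}\qquad\text{if }p\in U_i\cap U_j\text{ and }i\ne j.$$
\end{quote}
The result does not depend on the order of the visits. The update is local if each active neuron $i$ carries the scalar signal $e^{\beta z_i\wedge p}$, since a synapse only records the smallest ratio it has seen between the signals at its two ends.

\subsection{Main Result}

\q{2}{Which patterns does the Area Rule store?}

Let $\C_X\subseteq\C$ consist of the sets of neurons that fire together at some point of $X$.

\begin{theorem}\label{thm:main}
Let $\C$ be a homogeneous place field code in the plane, with field shape $K$, and let $\eta>0$. Let $W$ be obtained from the Area Rule with
$$\beta\ge\frac{3\log g}{\eta\,\area(K)}.$$
\begin{enumerate}
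\item[(a)] For every set $X$ of visited positions, $\C_X\subseteq\Per(W)\subseteq\C_\eta$.
\item[(b)] There is a set $X_0$ of at most $n(n-1)$ positions such that $\C\subseteq\Per(W)$ whenever $X\supseteq X_0$.
\item[(c)] Let $\Gamma\ge1$ and $g\ge\Gamma^2n$. Then (a) and (b) remain true if every entry of $W$ and of $D=I$ is multiplied by its own arbitrary factor in $[1/\Gamma,\Gamma]$.
\end{enumerate}
In particular, every homogeneous place field code in the plane is exactly encoded by a network with $W_{ij}\le0$.
\end{theorem}

The last assertion follows by choosing $\eta$ as in \eqref{eq:small}. With that choice, no spurious state appears at any stage of learning.

\subsection{An example}

Take three unit disks whose centers lie at distance $\rho\le2/\sqrt3$ from the origin, equally spaced in counterclockwise order. The disks meet in pairs, and they have a common point if and only if $\rho\le1$. Each minimum in \eqref{eq:w} is attained where two boundary circles cross. This gives
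$$w_{12}=\sqrt3\rho\Big(\frac\rho2-\sqrt{1-\tfrac34\rho^2}\Big),\qquad
w_{21}=-\sqrt3\rho\Big(\frac\rho2+\sqrt{1-\tfrac34\rho^2}\Big),$$
and the other weights follow by rotation. After the crossing points have been visited,
$$-I+W=-\begin{bmatrix}1&u&v\\ v&1&u\\ u&v&1\end{bmatrix},\qquad u=\frac{e^{\beta w_{12}}}g,\quad v=\frac{e^{\beta w_{21}}}g .$$
Every pair is permitted, since $uv<1$. The full matrix has eigenvalues $-1-u-v$ and $-1+\frac12(u+v)\pm\frac{\sqrt3}2(u-v)\,\mathrm i$. If $\rho\le1$, then $u,v\le1/g$ and the triple is permitted. The weight $w_{12}$ becomes positive exactly when $\rho$ passes $1$. For $\rho>1$ and large $\beta$, the triple has a growing oscillation and is not permitted.

\subsection{Symmetric networks have spurious states}

\q{3}{Could carefully tuned symmetric weights do as well?}

\begin{theorem}\label{thm:sym}
There is a constant $\eta_0>0$ with the following properties.
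\begin{enumerate}
\item[(a)] There is a finite family of unit disks in the plane for whose code no symmetric network satisfies $\C\subseteq\Per(W)\subseteq\C_{\eta_0}$.
\item[(b)] Fix $0<\rho\le1/4$, and let $\C$ be the code of $n$ disks of radius $\rho$ with independent uniform centers in the unit square. With probability tending to $1$ as $n\to\infty$, every symmetric network that encodes $\C$ has at least $cn^3$ permitted triples outside $\C_{\eta_0}$, where $c=c(\rho)>0$.
\end{enumerate}
\end{theorem}

Thus a positive fraction of all triples are spurious, and they remain spurious after a fixed enlargement of the fields. Together, Theorems~\ref{thm:main} and~\ref{thm:sym} show that asymmetric networks exactly encode strictly more simplicial complexes than symmetric ones.

For planar convex fields of unrelated shapes, the failure of symmetric encoding can be seen by counting. Bukh and Jeffs \cite{BJ} construct $\exp((\frac34+o(1))n^2\log n)$ such codes, each determined by its pairs and triples. By the sign pattern bound in the Appendix, symmetric networks produce at most $\exp((\frac12+o(1))n^2\log n)$ families of permitted pairs and triples. Disk codes depend on only $2n$ real parameters, so counting says nothing about them. Theorem~\ref{thm:sym} comes instead from an explicit obstruction, Theorem~\ref{thm:grid} below.

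\subsection{Three-dimensional place fields}

\q{4}{Does exact encoding extend beyond the plane?}

\begin{theorem}\label{thm:3d}
Let $B\subset\RR^3$ be the unit ball and $0<\varepsilon<1$. For all sufficiently large $n$ there are a convex body $K$, with $(1-\varepsilon)B\subseteq K\subseteq B$, and $n$ translates of $K$ whose code $\C$ has the following property. For every network on $n$ neurons, symmetric or not, $\Per(W)$ and $\C$ disagree on at least $n^3/2000$ sets of size four.
\end{theorem}

Taking the product of $K$ with a cube realizes the same codes in every dimension $d\ge3$. The proof is a counting argument. For fields of unrelated shapes, enough codes to rule out exact encoding are supplied by \cite{BJ}. Our task is to find enough codes with a single, nearly round shape. Cubic complexity for translates in $\RR^3$ also occurs in the work of Aronov, Cheong, Dobbins and Goaoc on holes in their unions \cite{ACDG}.

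\subsection*{Remarks}

\ssec{1. Size of the weights}
For a fixed bounded environment, a fixed shape and a fixed $\eta$, we may take $g=n$ and $\beta=O(\log n)$. The nonzero weights then have magnitudes between $n^{-O(1/\eta)}$ and $n^{O(1/\eta)}$. Codes with very small holes require small $\eta$, so the rule produces a very wide range of weights for them. Theorem~\ref{thm:sym} places no bound on the weights of the symmetric networks it excludes.

\ssec{2. Irregular fields}
Suppose that neuron $i$ fires only on some subset of $z_i+K$, not necessarily convex, and that Step 3 is applied to the pairs that actually fire. The proof of Theorem~\ref{thm:main}(a) is unchanged: all presented patterns are stored, and nothing outside $\C_\eta$ is stored.

\ssec{3. Open questions}
We do not know whether all planar codes with fields of different sizes can be encoded exactly. This includes the disks of random radii simulated in \cite{CDI13}. We also do not know whether Theorem~\ref{thm:3d} holds with $K=B$, or how few disks suffice in Theorem~\ref{thm:sym}(a). Our proof of the latter gives a very large number.

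\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Proposition~\ref{prop:area} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:area}]
The product of the three enlarged fields is a compact convex subset of $(\RR^2)^3$ that misses the diagonal $\{(p,p,p)\}$. Separating the two gives linear functionals $\ell_1,\ell_2,\ell_3$ on $\RR^2$ with
$$\ell_1+\ell_2+\ell_3=0,\qquad \sum_i\;\max_{z_i+(1+\eta)K}\ell_i<0 .$$
Put
$$h_i=\max_{U_i}\ell_i,\qquad \gamma=-\sum_ih_i,\qquad \kappa=\sum_i\max_K\ell_i,\qquad \delta_{ij}=\ell_i(z_j-z_i).$$
The $\ell_i$ are not all zero, so $\kappa>0$. The separation inequality says that $\gamma>\eta\kappa$.

Let $\{i,j,k\}=\{1,2,3\}$. First,
\begin{equation}\label{eq:col}
\delta_{ji}+\delta_{ki}=-\ell_1(z_1)-\ell_2(z_2)-\ell_3(z_3)=\gamma+\kappa .
\end{equation}
Second, any point $p\in U_j\cap U_k$ satisfies
$$h_i+\delta_{ij}=\max_{U_j}\ell_i\;\ge\;\ell_i(p)=-\ell_j(p)-\ell_k(p)\;\ge\;-h_j-h_k=h_i+\gamma .$$
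Hence $\delta_{ij}>0$.

Define $\lambda$ by $\ell_1(u)\ell_2(v)-\ell_2(u)\ell_1(v)=\lambda\,u\wedge v$. Because the $\ell_i$ sum to zero, the pairs $(\ell_2,\ell_3)$ and $(\ell_3,\ell_1)$ give the same $\lambda$. For $(i,j)\in\{(1,2),(2,3),(3,1)\}$ and any $p_{ij}\in U_i\cap U_j$, we therefore have
$$\lambda\,(z_i-z_j)\wedge p_{ij}=-\delta_{ij}\ell_j(p_{ij})-\delta_{ji}\ell_i(p_{ij})\;\ge\;-\delta_{ij}h_j-\delta_{ji}h_i .$$
Choose the $p_{ij}$ to attain the minima in \eqref{eq:w}, add the three inequalities, and use \eqref{eq:col}:
$$\lambda\,(w_{12}+w_{23}+w_{31})\ge\gamma(\gamma+\kappa)>\eta\kappa^2 .$$
In particular $\lambda\ne0$. Exchanging two labels changes the sign of $\lambda$ and exchanges the two sums in the statement, so we may assume $\lambda>0$. The triangle $\{p\mid\ell_i(p)\le\max_K\ell_i\text{ for all }i\}$ contains $K$ and has area $\kappa^2/(2\lambda)$. It follows that $w_{12}+w_{23}+w_{31}\ge\eta\kappa^2/\lambda\ge2\eta\area(K)$.
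\end{proof}

To pass from geometry to stability, we use the classical relation between diagonal rescalings of a matrix and products of its entries around cycles \cite{FP}. Asymmetric exponential couplings of a similar form appear in physics as an imaginary vector potential \cite{HN}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove (c), which includes (a) and (b) as the case $\Gamma=1$. Write $\widetilde W,\widetilde D$ for the perturbed matrices. Let $X_0$ contain one minimizer in \eqref{eq:w} for each ordered pair $i\ne j$ whose fields meet.

\emph{Codewords are permitted.} Let $p\in\bigcap_{i\in\sigma}U_i$, and suppose that either $p\in X$ or $X\supseteq X_0$. In both cases,
$$|W_{ij}|\le g^{-1}e^{\beta(z_i-z_j)\wedge p}\qquad\text{for }i,j\in\sigma .$$
Let $S=\diag(e^{\beta z_i\wedge p})_{i\in\sigma}$. The matrix $S^{-1}(-\widetilde D+\widetilde W)_\sigma S$ has diagonal entries at most $-1/\Gamma$. In each row, the absolute values of the other entries sum to at most $(n-1)\Gamma/g<1/\Gamma$. The matrix is stable by Gershgorin's theorem, so $\sigma$ is permitted by Theorem~\ref{thm:perm}.

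\emph{Sets outside $\C_\eta$ are not permitted.} Let $\sigma\notin\C_\eta$. We claim that $\sigma$ contains a directed cycle along which the entries $|W_{ij}|$ have geometric mean at least $g$. If two fields in $\sigma$ are disjoint, then $|W_{ij}|=|W_{ji}|=R\ge g$, and the claim holds. Otherwise, Helly's theorem gives a triple in $\sigma$ to which Proposition~\ref{prop:area} applies. For any $X$, fields that meet satisfy $|W_{ij}|\ge g^{-1}e^{\beta w_{ij}}$. So for a suitable ordering $i,j,k$ of the triple,
$$|W_{ij}W_{jk}W_{ki}|\ge g^{-3}e^{2\beta\eta\area(K)}\ge g^3 .$$
This proves the claim.

The matrix $A=(\widetilde D-\widetilde W)_\sigma$ has nonnegative entries. By the claim, its Perron eigenvalue is at least $g/\Gamma\ge\Gamma n\ge\operatorname{tr}A$. The other $|\sigma|-1\ge1$ eigenvalues therefore have nonpositive sum, and one of them has nonpositive real part. Hence $-A$ is not stable.
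\end{proof}

\subsection{Statement of Theorem~\ref{thm:grid} and its proof}

\begin{definition}
The \emph{grid code} $\mathcal G_N$ has neurons $e_1,e_2$, together with two neurons $a_x,c_x$ for each $x=(x_1,x_2)\in[N]^2$. Its \emph{forbidden triples} are
$$\{e_t,a_x,c_y\}\qquad\text{with }t\in\{1,2\}\text{ and }x_t\ge y_t .$$
Its codewords are the sets that contain neither $\{e_1,e_2\}$ nor a forbidden triple.
\end{definition}

\begin{theorem}\label{thm:grid}
For sufficiently large $N$, every symmetric network that encodes $\mathcal G_N$ permits one of its forbidden triples.
\end{theorem}

Each of $e_1,e_2$ imposes an ordering on the same set of neurons. We will show that, after taking a Schur complement, each ordering forces some $2\times2$ submatrices to be very far from positive definite (Lemma~\ref{lem:amplify}). We then show that this cannot happen for two opposite orderings at once (Lemma~\ref{lem:opposite}).

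Throughout, $M$ is a real symmetric matrix, viewed as a bilinear form on the vector space that has the neurons as a basis. Call a set $\sigma$ \emph{positive} if $M_\sigma$ is positive definite. For positive $\tau$, let $M/\tau$ be the Schur complement of $M_\tau$. A set $\sigma$ disjoint from $\tau$ is positive for $M/\tau$ if and only if $\sigma\cup\tau$ is positive for $M$. If $\tau\cup\{x\}$ and $\tau\cup\{y\}$ are positive, with $x,y\notin\tau$, define
$$r(x,y\mid\tau)=\frac{|(M/\tau)(x,y)|}{\sqrt{(M/\tau)(x,x)\,(M/\tau)(y,y)}} .$$
For $x\ne y$, the set $\tau\cup\{x,y\}$ is positive exactly when $r(x,y\mid\tau)<1$. Multiplying basis vectors by nonzero scalars affects neither positivity nor $r$.

\begin{lemma}\label{lem:persist}
If $\tau\subseteq\tau'$ and $r(x,y\mid\tau')$ is defined, then $r(x,y\mid\tau)\le r(x,y\mid\tau')+1$.
\end{lemma}

\begin{proof}
Put $Q=M/\tau$, and scale so that $Q(x,x)=Q(y,y)=1$. Let $\hat x,\hat y$ be the $Q$-orthogonal projections of $x,y$ onto the span of $\tau'\setminus\tau$, on which $Q$ is positive definite. Both projections have norm less than $1$. We have $Q(x,y)=(M/\tau')(x,y)+Q(\hat x,\hat y)$, and the diagonal entries of $M/\tau'$ at $x$ and $y$ lie in $(0,1]$. The inequality follows.
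\end{proof}

\begin{definition}
A \emph{ladder} of length $m$ with \emph{pivot} $e$ consists of distinct neurons $e$, $a_1,\dots,a_m$, $c_1,\dots,c_m$, such that a set of these neurons is positive if and only if it contains no triple $\{e,a_j,c_k\}$ with $j\ge k$. The pair $(a_k,c_k)$ is the $k$th \emph{rung}.
\end{definition}

\begin{lemma}\label{lem:amplify}
For each $T>0$, every sufficiently long ladder has indices $i<k\le j<l$ with
$$r(a_j,c_k\mid\{e,a_i,c_l\})\ge T .$$
The required length depends only on $T$.
\end{lemma}

The last step of the proof is the standard use of Hilbert's inequality to show that a triangular pattern has no bounded factorization through a Hilbert space; compare \cite{KP}.

\begin{proof}
Suppose there are no such indices. Put $Q=M/\{e\}$, and scale the neurons so that $Q$ has unit diagonal. Then $|Q(a_j,c_k)|\ge1$ for $j\ge k$. By Ramsey's theorem, we may keep a long subsequence of rungs on which the sign of $Q(a_j,c_k)$ is the same for all $j>k$. Next, pass to the ladder with rungs $(a_{2j},c_{2j-1})$, so that the sign is the same for all $j\ge k$. Both operations preserve our supposition. Changing the signs of all the $c_k$ if necessary, we get $Q(a_j,c_k)\ge1$ for $j\ge k$.

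Number the remaining rungs $0,1,\dots,m+1$. It suffices to bound $m$ in terms of $T$. Write $\Delta(x,y)=Q(x-y,x-y)$. Then
\begin{equation}\label{eq:neg}
\Delta(a_j,c_k)\le0\qquad\text{for }j\ge k,
\end{equation}
while $\Delta$ is positive on every other pair of distinct neurons in the rungs.

\smallskip
\emph{Step 1: the positive values of $\Delta(a_j,c_k)$ are not small.} Let $(o,J)$ be one of
$$(a_1,\{2,\dots,m\})\qquad\text{or}\qquad(c_l,\{1,\dots,l-1\}),\quad 2\le l\le m .$$
Put $L=T+1$. For all $j,k\in J$ we have $r(a_j,c_k\mid\{e,o\})\le L$. When $j<k$, this holds because $\{e,o,a_j,c_k\}$ is positive. When $j\ge k$, it follows from our supposition and Lemma~\ref{lem:persist}, by adjoining $c_{m+1}$ in the first case and $a_0$ in the second. The identity
$$Q(x-o,y-o)=(Q/\{o\})(x,y)+(1-Q(x,o))(1-Q(y,o))$$
and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:bound}
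|Q(a_j-o,c_k-o)|\le L\sqrt{\Delta(a_j,o)\,\Delta(c_k,o)}\qquad\text{for }j,k\in J .
\end{equation}
For $j\ge k$, inequalities \eqref{eq:neg} and \eqref{eq:bound} imply
$$\Delta(a_j,o)+\Delta(c_k,o)\le2L\sqrt{\Delta(a_j,o)\,\Delta(c_k,o)},$$
so the two terms on the left are within a factor $4L^2$ of each other. Any two neurons in the rungs indexed by $J$ are joined by a chain of at most three such pairs. Their values $\Delta(\cdot,o)$ are therefore within a factor $L'=(4L^2)^3$ of each other.

Let $\mu>0$ be the largest value of $\Delta(x,a_1)$ for $x$ in rungs $2,\dots,m$. Applying the comparison first with $o=c_k$ and then with $o=a_1$, we obtain
\begin{equation}\label{eq:pos}
\Delta(a_j,c_k)\ge\Delta(a_1,c_k)/L'\ge\mu/L'^2\qquad\text{for }2\le j<k\le m .
\end{equation}

\smallskip
\emph{Step 2: a bounded factorization.} From now on, $j$ and $k$ range over $2,\dots,m$. The form $Q$ is positive definite on each of the spaces $Y=\operatorname{span}\{a_j-a_1\}$ and $Y'=\operatorname{span}\{c_k-a_1\}$. Consider the singular values of the pairing $Q\colon Y\times Y'\to\RR$ with respect to these two inner products.

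At most one singular value exceeds $1$. Otherwise, let $(y_1,y_1')$ and $(y_2,y_2')$ be pairs of unit singular vectors for two of them. The vectors $y_1-y_1'$ and $y_2-y_2'$ are $Q$-orthogonal, and $Q$ is negative on both. They span a plane on which $Q$ is negative definite. This plane contains a nonzero vector $v$ with $M(e,v)=0$. But then $Q(v,v)=M(v,v)>0$, because the rungs together form a positive set. This is a contradiction.

Separating off the largest singular value, we can write
$$Q(a_j-a_1,c_k-a_1)=\mu\,\big(\langle\xi_j,\zeta_k\rangle+u_jv_k\big),$$
where $\xi_j,\zeta_k$ are Euclidean vectors of norm at most $1$ and $u_j,v_k\in\RR$. By \eqref{eq:bound}, $|u_jv_k|\le L+1$ for all $j,k$. After rescaling $u$ and $v$, we may assume $u_j^2,v_k^2\le L+1$. Then $\Delta(a_j,c_k)/\mu=\langle\Xi_j,Z_k\rangle$, where
$$\Xi_j=\Big(\frac{\Delta(a_j,a_1)}\mu,\;1,\;-\sqrt2\,\xi_j,\;-\sqrt2\,u_j\Big),\qquad
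Z_k=\Big(1,\;\frac{\Delta(c_k,a_1)}\mu,\;\sqrt2\,\zeta_k,\;\sqrt2\,v_k\Big).$$
These vectors have squared norm at most $2L+6$.

\smallskip
\emph{Step 3: Hilbert's inequality.} Using \eqref{eq:neg} and \eqref{eq:pos} on the left, and Hilbert's inequality on the right, we get
$$\frac1{L'^2}\sum_{j<k}\frac1{k-j}\;\le\;\sum_{j\ne k}\frac{\langle\Xi_j,Z_k\rangle}{k-j}\;\le\;\pi(2L+6)\,m .$$
The first sum is asymptotic to $m\log m$. Hence $m$ is bounded in terms of $T$.
\end{proof}

\begin{lemma}\label{lem:opposite}
Suppose that the rungs $(a_1,c_1),\dots,(a_9,c_9)$ form a ladder with pivot $e_1$, and that the same rungs in reverse order form a ladder with pivot $e_2$. Then $r(a_k,c_k\mid\{e_t\})<62$ for some $k$ and $t$.
\end{lemma}

\begin{proof}
Suppose all these values are at least $62$. Scale $M$ to have unit diagonal. On the span of any positive set, write $|v|=\sqrt{M(v,v)}$, and let $d(x,y)=\min|x\pm y|$ for unit vectors $x,y$. The function $d$ satisfies the triangle inequality there.

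Fix a pivot $e$ for the moment. Put $f=M(e,\cdot)$, so that $Q=M/\{e\}$ is given by $Q(x,y)=M(x,y)-f(x)f(y)$. For a neuron $x$ in a rung, let $s(x)=\sqrt{Q(x,x)}$. Since $d(x,e)^2=2-2|f(x)|\le2s(x)^2$, we have
\begin{equation}\label{eq:upper}
d(x,y)\le\sqrt2\,(s(x)+s(y))\qquad\text{if $\{e,x,y\}$ is positive.}
\end{equation}
We also need a lower bound. Let $\{x,y\}$ be a rung, in either order, and let $x'$ be a neuron of another rung such that $\{e,x,x'\}$ and $\{e,x',y\}$ are positive. We claim that
\begin{equation}\label{eq:lower}
d(x,x')>3\min\{s(x),s(y)\}.
\end{equation}
Change the signs of $x'$ and $y$ so that $v=x-x'$ and $v'=y-x'$ have norms $d(x,x')$ and $d(y,x')$. The positivity assumptions give $0\le Q(v,v)\le|v|^2$, $|f(v)|\le|v|$ and $|f(v')|\le|v'|$. Therefore
$$|Q(x,y)|=|Q(x',y)+Q(v,x')+Q(v,v')|\le s(x')s(y)+|v|\,s(x')+2|v||v'| .$$
If \eqref{eq:lower} fails, then $|v|\le3s(x)$, $|v|\le3s(y)$ and $s(x')\le s(x)+|v|\le4s(x)$. Also $2|v'|\le3(4s(x)+s(y))$, by \eqref{eq:upper}. The right side is then at most $(4+12+45)\,s(x)s(y)$. This says $r(x,y\mid\{e\})\le61$, contrary to our supposition, and so \eqref{eq:lower} holds.

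Write $s_1,s_2$ for the functions $s$ of the two pivots, and put
$$\mu_k=\min\{s_1(a_k),s_1(c_k)\},\qquad \nu_k=\min\{s_2(a_k),s_2(c_k)\}.$$
For $j<k$, the sets $\{e_1,a_j,c_k\}$ and $\{e_2,a_k,c_j\}$ are positive. Thus \eqref{eq:lower} gives
\begin{equation}\label{eq:four}
d(a_j,a_k)>3\max\{\mu_k,\nu_j\},\qquad d(c_j,c_k)>3\max\{\mu_j,\nu_k\}\qquad(j<k).
\end{equation}
For each rung, record whether $\mu_k$ is attained at $a_k$ or at $c_k$, and likewise for $\nu_k$, breaking ties arbitrarily. Three of the nine rungs have the same record. Renumber them $1,2,3$, in order. Exchanging the letters $a,c$ and reversing the order preserves the hypotheses, so we may assume $\mu_k=s_1(a_k)$ for $k=1,2,3$.

For $j<k$, \eqref{eq:upper} and \eqref{eq:four} give $3\mu_k<d(a_j,a_k)\le\sqrt2(\mu_j+\mu_k)$. Since $2\sqrt2<3$, this forces $\mu_k<\mu_j$, and hence $d(a_j,a_k)<3\mu_j$. There are two cases.

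Case 1: $\nu_k=s_2(a_k)$ for $k=1,2,3$. The same argument with $e_2$ gives $d(a_j,a_k)<3\nu_k$ for $j<k$. Together with \eqref{eq:four},
$$d(a_2,a_3)<3\mu_2<d(a_1,a_2)<3\nu_2<d(a_2,a_3).$$

Case 2: $\nu_k=s_2(c_k)$ for $k=1,2,3$. Now the argument gives $d(c_j,c_k)<3\nu_j$ for $j<k$. Together with \eqref{eq:four},
$$d(a_1,a_2)<3\mu_1<d(c_1,c_2)<3\nu_1<d(a_1,a_2).$$
Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Suppose that, for $M=D-W$, all codewords of $\mathcal G_N$ are positive and no forbidden triple is positive.

A pair of four-element subsets of $[N]$ determines four grid points $x^1,x^2,x^3,x^4$ that increase strictly in both coordinates. Color the pair by the set of $t\in\{1,2\}$ for which
\begin{equation}\label{eq:color}
r\big(a_{x^3},c_{x^2}\mid\{e_t,a_{x^1},c_{x^4}\}\big)\ge62 .
\end{equation}
By the product Ramsey theorem, for large $N$ the color is constant on a subgrid of any prescribed size. Relabel this subgrid as $[N']^2$, with $N'\ge20$ large.

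The rungs $(a_{(2j,2j)},c_{(2j-1,2j-1)})$ form a ladder with either pivot. For each $t$, Lemma~\ref{lem:amplify} gives an instance of \eqref{eq:color} at diagonal points with coordinates $2i<2k-1<2j<2l-1$. Since the color is constant, \eqref{eq:color} holds for both values of $t$ and all increasing quadruples in the subgrid.

Now let $M'=M/\{a_{(1,1)},c_{(20,20)}\}$, and consider the rungs
$$\big(a_{(2k+1,\,21-2k)},\;c_{(2k,\,20-2k)}\big),\qquad k=1,\dots,9 .$$
All their coordinates lie strictly between $1$ and $20$. Adjoining $a_{(1,1)}$ and $c_{(20,20)}$ to these rungs and a pivot therefore creates no new forbidden triple. It follows that, for $M'$, the rungs form a ladder with pivot $e_1$, and in reverse order a ladder with pivot $e_2$. Apply \eqref{eq:color} with $x^1=(1,1)$ and $x^4=(20,20)$. It says that in $M'$ every rung has $r\ge62$ for both pivots. This contradicts Lemma~\ref{lem:opposite}.
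\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

Two overlapping circles cross twice, and the two crossings can be moved independently. This realizes the two orderings in the grid code.

\begin{lemma}\label{lem:disks}
For every $N$, the code $\mathcal G_N$ is the code of a family of distinct unit disks in which every nonempty intersection has an interior point.
\end{lemma}

\begin{proof}
Let $h=1/\sqrt2$. Assign to $e_1,e_2$ the unit disks $E_1,E_2$ centered at $(0,\pm(1+h))$. They are disjoint and do not contain the origin. Parametrize $\partial E_1$ by $q_1(\theta)=(\sin\theta,\,1+h-\cos\theta)$, and $\partial E_2$ by its mirror image $q_2(\theta)$ in the horizontal axis.

The unit disks centered at $(-h,0)$ and $(h,0)$ contain the origin in their interiors. Their boundaries cross each $\partial E_t$ transversally, and they cover the arcs $-\pi/4\le\theta\le0$ and $0\le\theta\le\pi/4$, respectively. Take a small $\varepsilon>0$. Assign to $a_x$ the unit disk with center near $(-h,0)$ whose boundary passes through $q_t(-(x_t+\frac12)\varepsilon)$ for $t=1,2$. Assign to $c_y$ the unit disk with center near $(h,0)$ whose boundary passes through $q_t(-y_t\varepsilon)$ for $t=1,2$. These disks exist because the two prescribed points are at distance close to $\sqrt2<2$.

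For small $\varepsilon$, all these disks contain the origin in their interiors. On $\partial E_t$, the disk of $a_x$ covers an arc from near $-\pi/4$ to $-(x_t+\frac12)\varepsilon$. The disk of $c_y$ covers an arc from $-y_t\varepsilon$ to near $\pi/4$.

An intersection of some of these disks is convex and contains the origin. It therefore meets $E_t$ if and only if it meets $\partial E_t$. By the description of the arcs, this happens if and only if $x_t<y_t$ for all the $a_x$ and $c_y$ involved. In that case the arcs share a subarc of positive length, so the intersection with $E_t$ has an interior point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Fix $N$ as in Theorem~\ref{thm:grid}, and take the $n_0=2N^2+2$ disks of Lemma~\ref{lem:disks}. Their nonempty intersections have interior points, and their empty intersections stay empty under a small enlargement. Hence there are $\eta_0>0$ and disjoint neighborhoods of the centers such that $\C=\C_{\eta_0}=\mathcal G_N$ for any choice of one center from each neighborhood. Theorem~\ref{thm:grid} now gives (a).

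For (b), scale this configuration by $\rho$ and move its origin to the center of the square. It fits, since $(1+h)\rho<1/2$. For some $c'=c'(\rho)>0$, with probability tending to $1$, each neighborhood contains at least $k=\lceil c'n\rceil$ of the random centers. Keep exactly $k$ in each.

Let $W$ be any symmetric network that encodes $\C$, and choose one of the retained centers uniformly from each neighborhood. By Theorems~\ref{thm:perm} and~\ref{thm:grid}, the chosen neurons always include a permitted triple outside $\C_{\eta_0}$. Any given triple is chosen with probability at most $k^{-3}$. So there are at least $k^3\ge(c'n)^3$ such triples.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:3d}}

\begin{proof}
We construct many quadruples of fields that each meet in a single point, and show that these points can be removed independently.

Let $\rho=1-\varepsilon/2$, let $u_1,u_2,u_3$ be the standard basis, and let $\mathbf 1=(1,1,1)$. Define convex functions
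$$h_i(x)=-x_i-\rho\quad(i=1,2,3),\qquad h_4(x)=\Lambda\log\Big(\frac13\sum_{i=1}^3e^{x_i/\Lambda}\Big)-\frac\rho{\sqrt3},$$
and put $K_0=\{x\in B\mid h_i(x)\le0\text{ for }i=1,\dots,4\}$. As $\Lambda\to\infty$, the function $h_4$ tends uniformly on $B$ to $(x_1+x_2+x_3)/3-\rho/\sqrt3$. We can therefore fix $\Lambda$ so that $(1-\varepsilon)B$ lies in the interior of $K_0$. Let $o_i=-\rho u_i$ for $i\le3$, and $o_4=\rho\mathbf 1/\sqrt3$. Each $o_i$ is interior to $B$, with $h_i(o_i)=0$ and $h_j(o_i)<0$ for $j\ne i$. Thus near $o_i$, the body $K_0$ coincides with $\{h_i\le0\}$.

Let $k=\lfloor n/6\rfloor$, $m=Hk$ and $I=\{m+1,\dots,m+k\}$, where $H$ is a large integer independent of $n$. Use the $6k-2$ centers
$$z_{i,\alpha}=-o_i+\Lambda\log\Big(\frac\alpha m\Big)u_i\quad(i\le3,\ \alpha\in I),\qquad
z_{4,s}=-o_4+\Lambda\log\Big(\frac s{3m}\Big)\mathbf 1\quad(s\in I+I+I),$$
and place the remaining centers arbitrarily.

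For $F=(\alpha_1,\alpha_2,\alpha_3)\in I^3$ with sum $s$, let $\sigma_F$ be the set of four neurons with centers $z_{1,\alpha_1}$, $z_{2,\alpha_2}$, $z_{3,\alpha_3}$, $z_{4,s}$. A common point $p$ of the corresponding translates of $K_0$ must satisfy
$$e^{p_i/\Lambda}\ge\alpha_i/m\quad(i=1,2,3),\qquad \sum_ie^{p_i/\Lambda}\le s/m .$$
The only solution is $p_F=(\Lambda\log(\alpha_i/m))_{i=1}^3$. For large $H$, this point does lie in all four translates: subtracting the $i$th center gives a point within $O(\Lambda/H)$ of $o_i$ at which $h_i=0$. The fourth of these points is
$$q_F=p_F-z_{4,s}=o_4+\big(\Lambda\log(3\alpha_i/s)\big)_{i=1}^3 .$$
Since $\sum_ie^{x_i/\Lambda}$ is strictly convex, the tangent plane to $\{h_4=0\}$ at $q_F$ meets $K_0$ only in $q_F$.

Let $\mathcal F$ be the set of triples in $I^3$ with greatest common divisor $1$. No two of them are proportional, so the points $q_F$ for $F\in\mathcal F$ are distinct. For large $k$,
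$$|\mathcal F|\ge k^3-\sum_{j=2}^{m+k}\Big(\frac kj+1\Big)^3\ge\Big(1-\sum_{j\ge2}j^{-3}\Big)k^3-O(k^2)\ge\frac{k^3}2 .$$
Given any $\mathcal F'\subseteq\mathcal F$, obtain $K$ from $K_0$ by cutting off a small cap at $q_F$ for each $F\in\mathcal F\setminus\mathcal F'$. Take the cap at $q_F$ so small that it misses $(1-\varepsilon)B$, and contains none of the finitely many points $p_G-z$ other than $q_F$, where $G\in\mathcal F$ and $z$ is a center of $\sigma_G$. In the code of the translates of $K$, a set $\sigma_F$ with $F\in\mathcal F$ is then a codeword if and only if $F\in\mathcal F'$.

It remains to count networks. By Theorem~\ref{thm:perm} and the Routh--Hurwitz criterion, the permitted sets of size four are determined by the signs of $4\binom n4$ polynomials, of degree at most $10$, in the $n^2$ entries of $-D+W$. By the sign pattern bound, only $\exp(O(n^2\log n))$ families of such sets occur.

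Choose $\mathcal F'$ uniformly at random. By Hoeffding's inequality, a fixed family disagrees with the resulting code on fewer than $|\mathcal F|/4$ of the sets $\sigma_F$ with probability at most $e^{-|\mathcal F|/8}$. For large $n$, a union bound gives an $\mathcal F'$ for which every network has at least $|\mathcal F|/4\ge k^3/8\ge n^3/2000$ disagreements.
\end{proof}

\section{Discussion}

Whether three planar place fields overlap is not determined by which pairs overlap. For fields of a common shape, however, it is determined by two real numbers per pair, and these numbers combine around a cycle in the same way as the logarithms of synaptic gains. Pairwise connections can therefore store the whole code, including every hole between fields.

Symmetry is usually assumed in attractor models because it supplies a Lyapunov function. Theorem~\ref{thm:sym} shows that this assumption has a cost for one of the simplest spatial codes, and that no symmetric learning rule can remove it. The Area Rule has costs of its own. It uses a graded positional signal and a wide range of weights, and we make no claim that its dynamics converge for every input. It would be interesting to know how much of the advantage of asymmetry remains when the weights are confined to a physiological range.

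\section{Appendix: Classical facts used in the proofs}

\ssec{Helly's theorem \cite{Mat}} A finite family of convex sets in the plane has a common point if every subfamily of at most three sets does.

\ssec{Eigenvalue bounds \cite{HJ}} Gershgorin's theorem says that each eigenvalue of a matrix $A$ lies within $\sum_{j\ne i}|A_{ij}|$ of some $A_{ii}$. If $A$ has nonnegative entries, its spectral radius is an eigenvalue, the Perron eigenvalue. It is at least $((A^k)_{ii})^{1/k}$ for all $i$ and $k$, and hence at least the geometric mean of the entries along any directed cycle.

\ssec{Hilbert's inequality \cite{HLP}} Finite sequences of Euclidean vectors satisfy
$$\Big|\sum_{j\ne k}\frac{\langle\Xi_j,Z_k\rangle}{k-j}\Big|\le\pi\Big(\sum_j|\Xi_j|^2\Big)^{1/2}\Big(\sum_k|Z_k|^2\Big)^{1/2}.$$
This follows from the scalar case by summing over coordinates and applying Cauchy--Schwarz.

\ssec{The product Ramsey theorem \cite{GRS}} For all $k,c,N'$ there is an $N$ with the following property. For every coloring of $\binom{[N]}k\times\binom{[N]}k$ with $c$ colors, there are $I,J\subseteq[N]$ of size $N'$ such that $\binom Ik\times\binom Jk$ is monochromatic.

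\ssec{The Routh--Hurwitz criterion \cite{Gant}} A real $4\times4$ matrix is stable if and only if the four Hurwitz determinants of its characteristic polynomial are positive. These have degrees $1,3,6,10$ in the matrix entries.

\ssec{The sign pattern bound {\cite[Theorem 6.2.1]{Mat}}} For $m\ge k\ge2$, a list of $m$ real polynomials of degree at most $d$ in $k$ variables realizes at most $(50dm/k)^k$ sign vectors in $\{-,0,+\}^m$.

\end{document}
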